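# Almost Sure Identification of Nonlinear Systems by the Haar Algorithm: The Exact Moment Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study pointwise recovery of the input–output regression of a nonlinear dynamic system with an iid input, a stationary ergodic state, and uncorrelated measurement noise of bounded variance. Pawlak and Hasiewicz proved that their Haar algorithm converges in probability for additive systems with finite variance, summable correlations, and an input density. We remove these restrictions and prove almost sure convergence at almost every point whenever the noise-free output $O$ satisfies $E|O|\log^+|O|<\infty$. The resolution level $m$ may depend on the data, provided that $m\to\infty$ and $2^m\le n^\gamma$ for some $\gamma<1$. The moment condition is exact: under any weaker one, no algorithm has this property for the whole class. For inputs with a density and $m=\lfloor\gamma\log_2n\rfloor$, a first moment suffices if the system is additive or its memory satisfies a Dini condition. The Dini condition is sharp for the Haar algorithm. Under local moment, memory, and Lipschitz conditions we also obtain rates that need no smoothness of the input density.**

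***Index Terms*—Almost sure convergence, ergodic systems, Haar multiresolution, moment conditions, nonlinear system identification, nonparametric regression.**

## I. Introduction

When a nonlinear system is excited by an independent and identically distributed (iid) signal, the regression of its output on the current input describes its average instantaneous response. In Hammerstein and related block-oriented structures this regression determines the static element up to constants. Kernel, orthogonal series, wavelet, and nearest neighbor identification algorithms have been built on this fact [1]–[5]. Their analysis usually rests on covariance calculations, which require a finite output variance and a specific form of the dynamics.

Our starting point is the convergence theorem of Pawlak and Hasiewicz [1, Theorem 1]. They consider a nonlinearity to which a nonlinear moving average of past inputs is added. Assuming finite variances, summability conditions, and a square integrable input density, they show that the Haar estimate converges in probability at almost every point. That statement leaves open whether the estimate settles down along a single growing record of data. We ask when it does, and whether another algorithm could do so under weaker assumptions.

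For independent observations much is known. Kernel estimates converge in probability under a first moment for every input distribution, and almost surely for bounded outputs [6], [7]. Minimal assumptions for almost sure convergence were investigated in [8]. Modified and recursive estimates converge almost surely, almost everywhere, under a first moment alone [9], [10]. Convergence uniform in the smoothing parameter is treated in [11].

For arbitrary ergodic pairs, no regression estimate is universally consistent, even with bounded data [12]. Consistency is restored by a known Lipschitz bound [13]. The closest result in spirit to ours is due to Morvai and Weiss [14]. For time-averaged prediction of an ergodic process, they proved that an $L\log L$ moment suffices and that no scheme works for all integrable processes.

Systems with an iid input and an ergodic state lie between the independent and the general ergodic settings. In this paper we determine their moment threshold, which to our knowledge has not been found before. With $O$ denoting the noise-free output, the results are as follows.

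1. The convergence in probability of [1] holds for every such system and every input distribution if $E|O|<\infty$ (Theorem 1).
2. If $E|O|\log^+|O|<\infty$, the convergence is almost sure and uniform over levels $m\to\infty$ with $2^m\le n^\gamma$, $\gamma<1$ (Theorem 2). This covers the restricted cross-validation rule proposed in [1].
3. Under any weaker moment condition, every algorithm that is consistent for bounded systems diverges for some system, almost surely and almost everywhere (Theorem 3). Thus the first-moment results of [9], [10] have no counterpart for dynamic systems.
4. For inputs with a density and $m=\lfloor\gamma\log_2n\rfloor$, a first moment suffices under additivity or under a memory condition that is sharp for the Haar algorithm (Theorems 4 and 5).

Theorems 2 and 3 together are the main result. As a complement, Theorem 6 extends the rate theorem of [1] and removes its dependence on the smoothness of the input density.

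Several of our tools are borrowed. Splitting a local average into a martingale and a predictable part is standard; see, e.g., [15]. Lemma 4 follows Maker's argument [16]. Lemma 5 is a discrete form of the Bohr–Saks construction in differentiation theory [17], [18]. Building a process in stages against a given estimator is a familiar strategy [12], [14]. The new step is to force an arbitrary algorithm to reproduce the divergent averages of the Bohr–Saks construction.

## II. The Haar System and Local Averages

Let $\nu$ be a probability measure on $R$. "Almost every $x$" always refers to $\nu$. The intervals $[l2^{-m},(l+1)2^{-m})$, $l\in Z$, are the cells of level $m\ge0$. Let $A_m(x)$ be the cell containing $x$, and put

$$p_m(x)=\nu(A_m(x)),\qquad \Pi_mv(x)=\frac1{p_m(x)}\int_{A_m(x)}v\,d\nu .$$

Thus $\Pi_m$ is the Haar projection with respect to $\nu$. On functions of two variables it acts on the first one. We need two standard facts. The proofs of all lemmas are in the Appendix.

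*Lemma 1:* Let $v\in L_1(\nu)$. For almost every $x$,

$$\Pi_mv(x)\to v(x),\qquad \eta(x):=\inf_m2^mp_m(x)>0 .$$

If $\nu$ has a density $f$, then $2^mp_m(x)\to f(x)\in(0,\infty)$ for almost every $x$.

*Lemma 2 (Rademacher–Menshov):* Let $\theta\ge1$. Suppose that every sum of $l$ consecutive terms of $Z_1,\dots,Z_{2^k}$ has second moment at most $cl^\theta$. Then

$$E\max_{n\le2^k}\Big(\sum_{i\le n}Z_i\Big)^2\le c(k+1)^22^{k\theta}.$$

## III. The Regression Function and Nonlinear Dynamic Systems

We consider systems of the form

$$O_n=F(X_n,S_n),\qquad Y_n=O_n+\varepsilon_n, \tag{3.1}$$

where $F$ is measurable and the state $S_n$ takes values in a standard Borel space. Only the pairs $(X_n,Y_n)$, $n\ge1$, are observed. Let $\mathcal F_n=\sigma(X_i,S_{i+1}:i\le n)$.

*Assumption 1:* Each $X_n$ has distribution $\nu$ and is independent of $\mathcal F_{n-1}$.

*Assumption 2:* The process $\{S_n\}$ is stationary and ergodic.

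*Assumption 3:* $E|O_0|<\infty$.

*Assumption 4:* The noise $\{\varepsilon_n\}$ is independent of the input and uncorrelated, with $E\varepsilon_n=0$ and $E\varepsilon_n^2\le\sigma^2$.

The distribution $\nu$ is arbitrary and unknown. The characteristic to be recovered is

$$\mu(x)=EF(x,S_0)=E\{Y_n\mid X_n=x\}. \tag{3.2}$$

We call the system *input-driven* if the input is iid and $S_n=(X_{n-1},X_{n-2},\dots)$. Assumptions 1 and 2 then hold automatically.

## IV. Examples of Block-Oriented Models

*Example 1 (Additive System):* The class of [1] is

$$O_n=\mu(X_n)+\xi_n,\qquad \xi_n=\sum_{j\ge1}s_j\lambda_j(X_{n-j}), \tag{4.1}$$

with $E\lambda_j(X_0)=0$. It is input-driven and contains the memoryless, Hammerstein, and parallel structures. The hypotheses of [1] imply Assumptions 1–4.

*Example 2 (Hammerstein–Wiener System):* The cascade

$$O_n=\theta_2\Big(\sum_{j\ge0}h_j\theta_1(X_{n-j})\Big) \tag{4.2}$$

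is covered whenever the series converges and $O_n$ is integrable. It is generally not additive. Here $\mu$ is the average response and need not equal either static block.

For a uniform input on $[0,1)$, every input-driven system has the form (4.2) with a measurable $\theta_2$. To see this, let $d_i(x)$ be the $i$th binary digit of $x$, and take $\theta_1(x)=\sum_{i\ge1}d_i(x)3^{-2\cdot4^i}$ and $h_j=3^{-4^j}$. The integers $2\cdot4^i+4^j$ are distinct, so the ternary digits of the inner sum determine all the inputs $X_{n-j}$.

*Example 3 (System With Internal Disturbances):* The state may include an unobserved iid signal $\{V_n\}$ independent of the input. In particular, every iid sequence of pairs can be represented with $O_n=F(X_n,V_n)$.

## V. Identification Algorithms

Let $K_{n,m}(x)$ be the number of indices $1\le i\le n$ with $X_i\in A_m(x)$. When its truncation value is large enough to include this cell, the Haar estimate of [1, (5.9)] is

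$$\hat\mu_{n,m}(x)=\frac1{K_{n,m}(x)}\sum_{i=1}^nY_i\mathbf 1_{A_m(x)}(X_i), \tag{5.1}$$

with $0/0=0$. For a prescribed sequence $m(n)$ we write $\hat\mu_n=\hat\mu_{n,m(n)}$.

More generally, an *algorithm* is any sequence of jointly measurable real functions $\tilde\mu_n(x)=\tilde\mu_n(x;X_1,Y_1,\dots,X_n,Y_n)$. It is *weakly consistent* for a system if $\tilde\mu_n(x)\to\mu(x)$ in probability for almost every $x$. It is *strongly consistent* if this convergence is almost sure for almost every $x$.

## VI. Convergence Analysis

We first replace (5.1) by a time average that involves only the state. Let $\mathcal J$ be a set of pairs $(n,m)$. Put $k(n)=\lceil\log_2n\rceil$ and $\mathcal I=\{(k(n),m):(n,m)\in\mathcal J\}$. We assume

$$\sum_{(k,m)\in\mathcal I}(k+1)^22^{m-k}<\infty. \tag{6.1}$$

Convergence *along $\mathcal J$* means convergence as $m\to\infty$, uniformly in those $n$ for which $(n,m)\in\mathcal J$. Define

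$$N_{km}(x)=2^kp_m(x),\qquad U(x,t)=\sum_{(k,m)\in\mathcal I}\min\Big\{N_{km}(x),\frac{t^2}{N_{km}(x)}\Big\}.$$

Let $T_Ny=\max(-N,\min(y,N))$, and set

$$\Gamma_{n,m}(x)=\frac1n\sum_{i=1}^n\Pi_m(T_NF)(x,S_i),\qquad N=N_{k(n),m}(x).$$

We also write $H_L=|F|\mathbf 1\{|F|>L\}$ and $\bar H_L(x)=EH_L(x,S_0)$ for integers $L\ge0$. Note that $\bar H_L(x)\downarrow0$ for almost every $x$.

*Lemma 3:* Let Assumptions 1–4 and (6.1) hold. Suppose that $\Phi\ge0$, that $E\Phi(|O_0|)<\infty$, and that for almost every $x$

$$U(x,t)\le C(x)(1+\Phi(t))\qquad\text{for all }t\ge0. \tag{6.2}$$

Then for almost every $x$, almost surely along $\mathcal J$,

$$\frac{K_{n,m}(x)}{np_m(x)}\to1,\qquad \frac{K_{n,m}(x)}{np_m(x)}\hat\mu_{n,m}(x)-\Gamma_{n,m}(x)\to0 .$$

*Lemma 4:* Let Assumptions 1–3 and (6.1) hold, and put $F^*=\sup_m\Pi_m|F|$. Suppose that $EF^*(x,S_0)<\infty$ for almost every $x$. Then for almost every $x$, $\Gamma_{n,m}(x)\to\mu(x)$ almost surely along $\mathcal J$.

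Our first theorem keeps the conditions of [1] on the resolution level.

*Theorem 1:* Let Assumptions 1–4 hold. If $m(n)\to\infty$ and $2^{m(n)}/n\to0$, then $\hat\mu_n$ is weakly consistent.

*Proof of Theorem 1:* Write $A=A_m(x)$ and $p=p_m(x)$. All statements below hold for almost every $x$. By Lemma 1, $np\to\infty$. Hence $K_{n,m}/(np)\to1$ and $(np)^{-1}\sum_i\varepsilon_i\mathbf 1_A(X_i)\to0$ in mean square.

By Assumption 1, the variables $O_i\mathbf 1_A(X_i)-p\,\Pi_mF(x,S_i)$ are martingale differences. Splitting $F$ according to whether $|F|\le L$ gives

$$E\Big|\frac1{np}\sum_{i\le n}O_i\mathbf 1_A(X_i)-\frac1n\sum_{i\le n}\Pi_mF(x,S_i)\Big|\le\frac L{\sqrt{np}}+2\Pi_m\bar H_L(x).$$

Letting $n\to\infty$ and then $L\to\infty$ shows that the left side tends to zero.

By Lemma 1 and Fubini's theorem, $\Pi_mF^\pm(x,S_0)\to F^\pm(x,S_0)$ almost surely. The expectations converge too, by Lemma 1 applied to $EF^\pm(\cdot,S_0)$. Scheffé's lemma gives $E|\Pi_mF(x,S_0)-F(x,S_0)|\to0$. We may therefore replace $\Pi_mF$ by $F$ in the time average, and the ergodic theorem finishes the proof. □

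We now state the sufficiency half of the main result.

*Theorem 2:* Let Assumptions 1–4 hold, let $0<\gamma<1$, and suppose that

$$E|O_0|\log^+|O_0|<\infty. \tag{6.3}$$

Then for almost every $x$, with probability one,

$$\lim_{M\to\infty}\ \sup\big\{|\hat\mu_{n,m}(x)-\mu(x)|:\ m\ge M,\ 2^m\le n^\gamma\big\}=0. \tag{6.4}$$

If $E|O_0|^{1+1/q}<\infty$ for some $q>3$, the restriction $2^m\le n^\gamma$ may be replaced by $(m+1)^q2^m\le n$.

*Proof of Theorem 2:* Take $\mathcal J=\{(n,m):n\ge w_m2^m\}$, where $w_m=2^{m(1/\gamma-1)}$ in the first case and $w_m=(m+1)^q$ in the second. For a given $m$, the smallest admissible $k$ is $\lceil\log_2(w_m2^m)\rceil=O(m+1)$. The series (6.1) is therefore at most $C\sum_m(m+1)^2/w_m<\infty$.

For fixed $m$, the numbers $N_{km}(x)$ double with $k$ and are at least $\eta(x)w_m$. Summing geometric series gives

$$U(x,t)\le\sum_{m\ge0}\min\Big\{4t,\frac{2t^2}{\eta(x)w_m}\Big\}.$$

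Split this sum according to whether $w_m\le t$. We obtain (6.2) with $\Phi(t)=t\log^+t$ in the first case and $\Phi(t)=t^{1+1/q}$ in the second. Thus Lemma 3 applies.

Since $X_0$ and $S_0$ are independent, $\Pi_m|F|(X_0,S_0)$ is the conditional expectation of $|O_0|$ given $A_m(X_0)$ and $S_0$. It is a martingale in $m$. Condition (6.3) holds in both cases, so Doob's $L\log L$ inequality gives $EF^*(X_0,S_0)<\infty$. Thus Lemma 4 applies as well, and the two lemmas give (6.4). □

*Remark 6.1:* Under the hypotheses of [1] the output has a finite variance, so we may take $q=4$. The convergence in [1, Theorem 1] is then almost sure at almost every point as soon as $m(n)\to\infty$ and $m(n)^42^{m(n)}/n\to0$.

## VII. Necessity of the Moment Condition

Give $\{0,1\}^r\times\{0,1\}^r$ the uniform distribution. For a function $\psi(b,s)$ on this set, let $Q_j\psi$ be its average over $b_{j+1},\dots,b_r$ and $s_1,\dots,s_j$. Thus $Q_j\psi$ depends only on $b_{\le j}$ and $s_{>j}$.

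These averages describe what an observer can learn. As the record grows, more bits $b_j$ of a static characteristic are resolved, while more slowly varying state bits $s_j$ are averaged out. The next lemma shows that some of these averages can be large although $E\psi$ is small.

*Lemma 5:* For all integers $r,g\ge1$ there is a function $\psi=\psi_{r,g}$ with values in $\{0,2^r\}$ such that

$$E\psi\le\frac{3g}r,\qquad P\Big\{\max_{1\le j\le r}Q_j\psi\ge1\Big\}\ge1-e^{-g}.$$

*Theorem 3:* Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing, with

$$\liminf_{t\to\infty}\frac{\phi(t)}{\log t}=0. \tag{7.1}$$

Let the input be uniform on $[0,1)$ and let $\varepsilon_n=0$. Suppose that an algorithm $\tilde\mu_n$ is weakly consistent for all systems (3.1) that satisfy Assumptions 1 and 2 and have a bounded $F$. Then there is an input-driven system with $E|O_0|\phi(|O_0|)<\infty$ such that, for almost every $x$,

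$$\limsup_{n\to\infty}\tilde\mu_n(x)=\infty\qquad\text{almost surely.}$$

*Proof of Theorem 3:* We construct a random system and fix a realization at the end.

*Step 1: The elements of the system.* Integers $0=\ell_0<\ell_1<\cdots$ will be chosen below. The intervals $I_j=[2^{-\ell_j},2^{1-\ell_j})$, $j\ge1$, are disjoint. Let $S_n^j=1$ if the last input before time $n$ that fell in $I_j$ fell in its right half, and let $S_n^j=0$ otherwise. Write $S_n=(S_n^1,S_n^2,\dots)$, a function of the past inputs. Conditioning on the intervals visited by those inputs shows that $S_n$ consists of independent fair bits.

Let $B_j:[0,1)\to\{0,1\}$ be constant on the cells of level $\ell_j$. Its values are fair bits, independent over cells, over $j$, and of the input. Put $B=(B_1,B_2,\dots)$. Let $\Xi$ be a further independent uniform point of $[0,1)$. Each of $(B(X_n),S_n)$ and $(B(\Xi),S_1)$ consists of independent fair bits.

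Divide the indices $j$ into consecutive blocks of lengths $r_1,r_2,\dots$, and put $R_g=r_1+\dots+r_g$, $R_0=0$. Let $\psi^g$ be the function $\psi_{r_g,g}$ of Lemma 5, applied to the coordinates in block $g$. Define

$$\Psi^g=\max_{h\le g}h\psi^h,\qquad \Psi=\sup_h h\psi^h,\qquad O_n=\Psi(B(X_n),S_n). \tag{7.2}$$

*Step 2: Choice of the parameters.* We choose $r_g$, $\ell_j$, and sample sizes $1=u_0<u_1<\cdots$ recursively. At the start of block $g$, take $r_g$ such that

$$\frac{3g^2\phi(g2^{r_g})}{r_g}\le2^{-g},\qquad 3g2^{-r_g}u_{R_{g-1}}\le2^{-g}. \tag{7.3}$$

This is possible because $\phi$ is monotone: use $r_g=\lfloor\log_2(t/g)\rfloor$ with $t$ far along a sequence realizing (7.1).

For $j=R_{g-1}+1,\dots,R_g$ in turn, first choose $\ell_j>\ell_{j-1}$ so large that the event

$$\mathcal G_j=\{X_1,\dots,X_{u_{j-1}}\text{ lie in distinct cells of level }\ell_j\text{ and are all}\ge2^{1-\ell_j}\}$$

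has probability at least $1-2^{-j}$. Next consider the comparison system

$$O_n'=\Psi^g\big((B_{\le j}(X_n),V_n),\ (S_n^{\le j},z)\big). \tag{7.4}$$

Here $z$ is a fixed vector of $R_g-j$ bits. The $V_n$ are iid vectors of $R_g-j$ fair bits, independent of everything else.

For each of the finitely many values of $(B_{\le j},z)$, system (7.4) is bounded. Its state $(S_n^{\le j},V_n)$ satisfies Assumptions 1 and 2. Its regression function is $Q_j\Psi^g$ evaluated at $b_{\le j}=B_{\le j}(x)$ and $s_{>j}=z$. By weak consistency and dominated convergence, we can choose $u_j>u_{j-1}$ so that, for all these systems, the error of $\tilde\mu_{u_j}$ at $\Xi$ exceeds $1$ with probability at most $2^{-j}$. System (7.4) involves no $\ell_i$ with $i>j$, so the recursion is well defined.

*Step 3: Comparison of the data.* Let $j$ belong to block $g$. Let $\tilde\mu^g_n$ denote the algorithm applied to the outputs $\Psi^g(B(X_n),S_n)$.

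On $\mathcal G_{j+1}$, none of $X_1,\dots,X_{u_j}$ visits an interval $I_i$ with $i>j$. Hence $S_n^{>j}=S_1^{>j}$ for $1\le n\le u_j$. These inputs also lie in distinct cells of every level $\ell_i$, $i>j$. Given the inputs, $\Xi$, and $B_{\le j}$, the bits $B_i(X_n)$ with $i>j$ and $1\le n\le u_j$ are therefore independent and fair. Finally, $S_1^{>j}$ is independent of $(\Xi,B,S_1^{\le j},X_1,X_2,\dots)$, and $S_n^{\le j}$ is determined by $S_1^{\le j},X_1,\dots,X_{n-1}$.

It follows that, on $\mathcal G_{j+1}$, the joint law of $\Xi$, $B_{\le j}$, $S_1^{>j}$, and the first $u_j$ observations is the one obtained from (7.4) with $z=(S_1^{j+1},\dots,S_1^{R_g})$. Consequently,

$$P\big\{|\tilde\mu^g_{u_j}(\Xi)-Q_j\Psi^g(B(\Xi),S_1)|>1\big\}\le2^{-j}+2^{-j-1}. \tag{7.5}$$

*Step 4: Divergence.* Lemma 5 gives $P\{\psi^h\ne0\}\le3h2^{-r_h}$. By (7.3), only finitely many $\psi^h$ are nonzero almost surely, so $\Psi$ is almost surely finite. Also by (7.3), the outputs generated by $\Psi$ and $\Psi^g$ agree at times $1,\dots,u_{R_g}$, except with probability at most $\sum_{h>g}2^{-h}=2^{-g}$.

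Since $\Psi^g\ge g\psi^g$, with probability at least $1-e^{-g}$ some $j$ in block $g$ satisfies $Q_j\Psi^g(B(\Xi),S_1)\ge g$. These exceptional probabilities and those in (7.5) are summable. By the Borel–Cantelli lemma, almost surely every sufficiently late block $g$ contains a $j$ with $\tilde\mu_{u_j}(\Xi)\ge g-1$. Moreover,

$$EO_0\phi(O_0)\le\sum_gg\,\phi(g2^{r_g})E\psi^g\le\sum_g2^{-g}<\infty .$$

By Fubini's theorem, almost every realization of $B$ in (7.2) gives an input-driven system with both required properties. □

Theorems 2 and 3 yield the following characterization.

*Corollary 1:* Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing. An algorithm that is strongly consistent for all systems satisfying Assumptions 1–4 and $E|O_0|\phi(|O_0|)<\infty$ exists if and only if

$$\liminf_{t\to\infty}\frac{\phi(t)}{\log t}>0 .$$

In that case the Haar algorithm with $m(n)=\lfloor\gamma\log_2n\rfloor$, $0<\gamma<1$, is such an algorithm.

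*Remark 7.1:* Knowledge of the input distribution does not help, since Theorem 3 uses a fixed one. The system on which the algorithm fails is deterministic, and by Example 2 it can be written as a Hammerstein–Wiener cascade with measurable nonlinearities. The comparison systems (7.4), however, have internal disturbances. The theorem makes no assertion about algorithms that are consistent only for deterministic systems.

## VIII. Convergence Under a First Moment

The system in Theorem 3 combines a nonadditive structure with a very slowly fading memory. We now show that excluding either feature restores convergence under Assumption 3. For an input-driven system, define

$$\delta(j)=\inf_GE|O_0-G(X_0,X_{-1},\dots,X_{-j})|,$$

where the infimum is over measurable $G$. This sequence is nonincreasing.

*Theorem 4:* Let Assumptions 1–4 hold, let $\nu$ have a density, and let $m(n)=\lfloor\gamma\log_2n\rfloor$ with $0<\gamma<1$. Then $\hat\mu_n$ is strongly consistent in each of the following cases.

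(a) $|F(x,s)|\le F_1(x)F_2(s)$ with nonnegative, integrable $F_1(X_0)$ and $F_2(S_0)$.

(b) The system is input-driven and

$$\sum_{j\ge1}\frac{\delta(j)}j<\infty. \tag{8.1}$$

Case (a) includes every additive system with integrable terms, because $|\mu+\xi|\le(1+|\mu|)(1+|\xi|)$.

*Proof of Theorem 4:* Take $\mathcal J=\{(n,m(n)):n\ge1\}$. Each $k$ occurs in $\mathcal I$ with at most two levels, and $m=\gamma k+O(1)$. Thus (6.1) holds. By Lemma 1, $N_{km}(x)\asymp2^{(1-\gamma)k}$ for almost every $x$, whence $U(x,t)\le C(x)t$. Lemma 3 applies with $\Phi(t)=t$. It remains to prove that $\Gamma_{n,m}(x)\to\mu(x)$.

In case (a), $F^*(x,s)\le F_2(s)\sup_m\Pi_mF_1(x)$. The supremum is finite almost everywhere by Lemma 1, so Lemma 4 applies.

In case (b), put $j_k=\lfloor2^{\gamma k/2}\rfloor$. Monotonicity and (8.1) give $\sum_k\delta(j_k)<\infty$. Choose functions $G_k(x,s)$ that use only the last $j_k$ past inputs and satisfy $\sum_kE|F-G_k|(X_0,S_0)<\infty$. Let

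$$d_{km}(x)=E\,\Pi_m|F-G_k|(x,S_0).$$

Integration over $x$ shows that $\sum_{\mathcal I}d_{km}(x)<\infty$ almost everywhere. For $k(n)=k$, replacing $F$ by $G_k$ changes $\Gamma_{n,m}(x)$ by at most

$$2^{1-k}\sum_{i\le2^k}\Pi_m|F-G_k|(x,S_i).$$

This bound has mean $2d_{km}(x)$, so it tends to zero almost surely.

The variables $Z_i=\Pi_m(T_NG_k)(x,S_i)$, where $N=N_{km}(x)$, are stationary and $j_k$-dependent. They satisfy $|Z_i|\le N$ and $E|Z_i|\le\Pi_m\bar H_0(x)+d_{km}(x)\le C(x)$. A sum of $l$ of them therefore has variance at most $3j_kNC(x)l$. By Lemma 2,

$$4^{-k}E\max_{n\le2^k}\Big(\sum_{i\le n}(Z_i-EZ_i)\Big)^2\le C'(x)(k+1)^22^{-\gamma k/2},$$

which is summable. Finally, once $N\ge L$,

$$|EZ_i-\Pi_m\mu(x)|\le d_{km}(x)+\Pi_m\bar H_L(x).$$

Letting $k\to\infty$ and then $L\to\infty$ shows that $EZ_i\to\mu(x)$. □

Condition (8.1) holds if $\delta(j)=O((\log j)^{-a})$ for some $a>1$. The weight $1/j$ cannot be reduced in order.

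*Theorem 5:* Let $m(n)=\lfloor\gamma\log_2n\rfloor$ with $0<\gamma<1$, and let $0<c_j\to0$. There is an input-driven system with uniform input on $[0,1)$, $\varepsilon_n=0$, $E|O_0|<\infty$, and $\sum_jc_j\delta(j)/j<\infty$, such that $\limsup_n\hat\mu_n(x)=\infty$ almost surely for almost every $x$.

*Proof of Theorem 5:* We build a sum of nonnegative systems of finite memory. Fix integers $r\ge g\ge1$ and let $\psi=\psi_{r,g}$. Take an integer $q$, independent of $r$, with $q\gamma\ge1$ and $2^{1-q}\le e^{-g}$. Put

$$a=\Big\lceil\frac{3r}{1-\gamma}\Big\rceil,\quad u_j=2^{a+qj},\quad m_j=m(u_j),\quad \lambda=\frac{e^{-g}}{u_r},\quad J=u_r+\Big\lceil\frac g\lambda\Big\rceil .$$

The levels $m_1,\dots,m_r$ are strictly increasing, and $2^{m_j}/u_j\le2^{-3r}$. Let $b_j(x)$ be the $m_j$th binary digit of $x$. For an integer $\tau\ge0$, let $s_j(\tau)$ be its binary digit of weight $u_j/2$. Define

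$$\tau_n=\min\{i\ge0:X_{n-1-i}<\lambda\},\qquad O_n^g=g\,\psi(b(X_n),s(\tau_n))\,\mathbf 1\{\tau_n<J\}.$$

This system has memory $J$. The variable $\tau_n$ is geometric and $(1-\lambda)^{u_r}\ge1/2$. Hence the law of $\tau_n$ modulo $u_r$ is at most twice the uniform law, and $EO_0^g\le6g^2/r$.

Let $\Xi$ be an independent uniform point, and put $\bar O_n=\psi(b(X_n),s(\tau_1+n-1))$. Except with probability $2e^{-g}$, we have $\tau_1<J-u_r$ and none of $X_1,\dots,X_{u_r}$ is below $\lambda$. In that case $O_n^g=g\bar O_n$ for $1\le n\le u_r$.

Except with probability $2e^{-g}$, there is a $j$ with $Q_j\psi(b(\Xi),s(\tau_1))\ge1$. Take the least one. The vector $s_{>j}(\tau_1+i)$ is constant for $0\le i<u_j$, unless $j<r$ and the $q-1$ digits of $\tau_1$ between the positions of $s_j$ and $s_{j+1}$ all equal one. Under the uniform law these digits are independent of $(b,s)$. This exception therefore has probability at most $2\cdot2^{1-q}\le2e^{-g}$.

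Condition on a value of $(\Xi,\tau_1)$ outside the two exceptions of the preceding paragraph. Over $u_j$ consecutive integers, $s_{\le j}$ takes each value equally often. On $A_{m_j}(\Xi)$ the bits $b_{\le j}$ are fixed and the bits $b_{>j}$ are uniform. Hence the sum of independent terms

$$\frac{2^{m_j}}{u_j}\sum_{n\le u_j}\bar O_n\mathbf 1_{A_{m_j}(\Xi)}(X_n)$$

has mean $Q_j\psi\ge1$ and variance at most $4^r2^{-3r}=2^{-r}$. Likewise $2^{m_j}K_{u_j,m_j}(\Xi)/u_j$ has mean $1$ and variance at most $2^{-r}$. By Chebyshev's inequality, the first quantity is at least $1/2$ and the second at most $2$, except with probability $5\cdot2^{-r}$. For the outputs $O^g_n$ we conclude that

$$P\Big\{\max_{j\le r}\hat\mu_{u_j}(\Xi)<g/4\Big\}\le6e^{-g}+5\cdot2^{-g}. \tag{8.2}$$

For fixed $g$ we have $\log J=O(r)$, so $\sum_{j<J}c_j/j=o(r)$. Choose $r=r_g$, with corresponding memory $J_g$, so that

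$$\frac{6g^2}{r_g}\Big(1+\sum_{j<J_g}\frac{c_j}j\Big)\le2^{-g}.$$

Put $O_n=\sum_gO_n^g$. It is integrable. Since $\delta(j)\le\sum_{g:J_g>j}EO_0^g$, the series $\sum_jc_j\delta(j)/j$ converges. The estimate (5.1) is monotone in the outputs, so (8.2) remains true for $O_n$. The Borel–Cantelli lemma and Fubini's theorem finish the proof. □

## IX. Convergence Rates

In [1, Theorem 2] the rate is governed by $\min(\alpha,\beta)$, where $\alpha$ and $\beta$ are the Lipschitz exponents of $\mu$ and of the input density. Rates free of $\beta$ are known for other Hammerstein algorithms [2], [5]. The decomposition used above gives them for (5.1) and the systems (3.1).

Fix $x_0$ with $\inf_m2^mp_m(x_0)>0$. Suppose that for all $x$ in a neighborhood of $x_0$, all $s$, and all $n$,

$$|\mu(x)-\mu(x_0)|\le C|x-x_0|^\alpha,\quad |F(x,s)|\le W(s),\quad \operatorname{var}\sum_{i=1}^nF(x,S_i)\le Cn^\theta, \tag{9.1}$$

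where $0<\alpha\le1$, $EW^2(S_0)<\infty$, and $1\le\theta<1+1/(2\alpha+1)$. The hypotheses of [1, Theorem 2] imply these conditions with $\theta=1$.

*Theorem 6:* Let Assumptions 1–4 and the preceding conditions hold.

(a) If $2^{m(n)}\asymp n^{1/(2\alpha+1)}$, then $\hat\mu_n(x_0)-\mu(x_0)=O(n^{-\alpha/(2\alpha+1)})$ in probability. For the model (4.1) with $\sum_js_j^2E\lambda_j^2(X_0)<\infty$, the mean squared error is $O(n^{-2\alpha/(2\alpha+1)})$.

(b) If $\{\varepsilon_n\}$ is also strictly stationary and $2^{m(n)}\asymp(n/\log\log n)^{1/(2\alpha+1)}$, then

$$\hat\mu_n(x_0)-\mu(x_0)=O\big((\log\log n/n)^{\alpha/(2\alpha+1)}\big)\qquad\text{almost surely.}$$

*Proof of Theorem 6:* Write $A$, $p$, and $K$ for the cell, its probability, and its count at $x_0$. When $K>0$, subtracting a constant from $F$ does not change the error, so we may take $\mu(x_0)=0$. Then

$$\frac K{np}\hat\mu_n(x_0)=\frac{M_n}{np}+\frac1n\sum_{i\le n}Z_i+\Pi_m\mu(x_0)+\frac1{np}\sum_{i\le n}\varepsilon_i\mathbf 1_A(X_i). \tag{9.2}$$

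Here $Z_i=\Pi_mF(x_0,S_i)-\Pi_m\mu(x_0)$, and $M_n$ is the martingale with differences $O_i\mathbf 1_A(X_i)-p\,\Pi_mF(x_0,S_i)$. For large $m$, Jensen's inequality and (9.1) bound the second moment of a sum of $l$ consecutive $Z_i$ by $Cl^\theta$.

(a) The four terms in (9.2) have second moments $O(2^m/n)$, $O(n^{\theta-2})$, $O(2^{-2m\alpha})$, and $O(2^m/n)$. This gives the required mean square bound on $\{K\ge np/4\}$, an event whose probability tends to one.

In the model (4.1), the squared error is at most $C(1+\sum_{i\le n}(\xi_i^2+\varepsilon_i^2))$. Split $\xi_i$ into the parts generated by inputs with odd and with even time indices. If $K<np/4$, then fewer than $np/4$ of the even-indexed inputs fall in $A$. The latter event is independent of the odd part of $\xi_i$ and of $\varepsilon_i$. By the binomial Chernoff bound it has probability $O(e^{-cnp})$. The even part is handled symmetrically. Hence $\{K<np/4\}$ contributes $O(ne^{-cnp})$, which is negligible.

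(b) For large $k$, put $\rho_k=(2^{-k}\log k)^{\alpha/(2\alpha+1)}$. The sample sizes with $k(n)=k$ use a bounded number of levels. For each of them, with $N=2^kp$, we have $2^{-m\alpha}\asymp\rho_k$ and $N\rho_k^2\ge c\log k$. Lemma 2 and the Borel–Cantelli lemma show that $K/(np)\to1$ and that the second term of (9.2) is $o(\rho_k)$. The third term is $O(\rho_k)$.

As in de Acosta's truncation [19], write $M_n=M_n'+M_n''$ according to whether $W(S_i)\le1/\rho_k$ or not. With $W=W(S_0)$,

$$\sum_{k,m}\frac{E\max_{n\le2^k}|M_n''|}{N\rho_k}\le C\,E\Big[W\sum_k\rho_k^{-1}\mathbf 1\{\rho_k^{-1}<W\}\Big]\le C'EW^2 .$$

So $M_n''/N=o(\rho_k)$ almost surely.

Freedman's inequality [20] states that a martingale with increments bounded by $d$ reaches absolute value $y$, while its predictable variation is at most $v$, with probability at most $2\exp\{-y^2/(2v+2dy)\}$. The increments of $M'$ are bounded by $2/\rho_k$. Its predictable variation up to time $2^k$ is at most $N\bar W$, where $\bar W=\sup_nn^{-1}\sum_{i\le n}W^2(S_i)$ is almost surely finite by stationarity. Therefore

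$$P\Big\{\max_{n\le2^k}|M_n'|\ge\lambda N\rho_k,\ \bar W\le\lambda\Big\}\le2e^{-\lambda N\rho_k^2/6}.$$

This is summable for every large $\lambda$, so the first term of (9.2) is $O(\rho_k)$ almost surely. The bounds for the first two terms did not use ergodicity. Applied with $S_i=\varepsilon_i$ and $F(x,s)=s$, they also control the last term. □

## X. Selecting the Resolution Level

Because (6.4) is uniform, it applies to levels computed from the same data as the estimate.

*Corollary 2:* Let Assumptions 1–4 and (6.3) hold, and let $0<\gamma<1$. Suppose that a random level $\hat m(n)$ almost surely tends to infinity and satisfies $2^{\hat m(n)}\le n^\gamma$ for all large $n$. Then $\hat\mu_{n,\hat m(n)}$ is strongly consistent.

In [1, Section VIII] it is proposed, without a convergence proof, to minimize a cross-validation criterion over levels between $\lfloor\frac15\log_2n\rfloor$ and $\frac13\log_2n+O(1)$. Corollary 2 with $\gamma=1/2$ shows that this rule is strongly consistent.

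## XI. Concluding Remarks

For systems with an iid input and an ergodic state, a first moment gives pointwise identification in probability. Almost sure identification over the whole class requires exactly an $L\log L$ moment, and the unmodified Haar algorithm attains this threshold. The logarithm is a consequence of the dynamics, since independent observations do not require it [9], [10].

The independence of $X_n$ from the past is used in every positive result. By [12], it cannot be replaced by ergodicity alone. It remains open which dependent inputs preserve the threshold.

## Appendix

*Proof of Lemma 1:* The convergence of $\Pi_mv$ is the martingale convergence theorem. Within any cell of level zero, the maximal cells $A$ with $\nu(A)<c|A|$ are disjoint, so their union has $\nu$-measure at most $c$. This union contains every point of the cell at which $\eta(x)=0$. Letting $c\downarrow0$ gives $\eta>0$ almost everywhere. The last assertion is the Lebesgue differentiation theorem. □

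*Proof of Lemma 2:* Each set $\{1,\dots,n\}$ with $n\le2^k$ is a disjoint union of at most $k+1$ dyadic blocks. By the Cauchy–Schwarz inequality, the squared maximum is at most $k+1$ times the sum of the squared sums over all dyadic blocks. There are $2^{k-i}$ blocks of length $2^i$, and $\sum_{i=0}^k2^{k-i}c2^{i\theta}\le c(k+1)2^{k\theta}$. □

*Proof of Lemma 3:* With $N=N_{km}(x)$, put

$$e_{km}(x)=E\{\min(N,O_0^2/N)\mid X_0\in A_m(x)\}.$$

We first show that

$$\sum_{\mathcal I}e_{km}(x)<\infty\qquad\text{for almost every }x. \tag{A.1}$$

Fix an integer $c$. Let $\Omega_m$ be the set of $x$ for which the part of the sum $U(x,t)$ involving levels up to $m$ is at most $c(1+\Phi(t))$ for all $t$. The sets $\Omega_m$ decrease, and $\Omega_m$ is a union of cells of level $m$. Hence

$$\begin{aligned}\int\sum_{\mathcal I}\mathbf 1_{\Omega_m}e_{km}\,d\nu&=E\sum_{\mathcal I}\mathbf 1_{\Omega_m}(X_0)\min\Big\{N_{km}(X_0),\frac{O_0^2}{N_{km}(X_0)}\Big\}\\&\le c\,(1+E\Phi(|O_0|)).\end{aligned}$$

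So (A.1) holds almost everywhere on $\bigcap_m\Omega_m$. By (6.2), these intersections cover almost all of $R$ as $c\to\infty$.

Fix $x$ satisfying (A.1) and $\eta(x)>0$, and write $A=A_m(x)$, $p=p_m(x)$. By (6.1), $\sum_{\mathcal I}(k+1)^2/N<\infty$. Each of the sequences $\mathbf 1_A(X_i)-p$ and $\varepsilon_i\mathbf 1_A(X_i)$ is orthogonal, with second moments at most $p$ and $\sigma^2p$, respectively. By Lemma 2, their maximal partial sums up to $2^k$, divided by $N$, are almost surely square summable over $\mathcal I$.

The probability that $X_i\in A$ and $|O_i|>N$ for some $i\le2^k$ is at most

$$NP\{|O_0|>N\mid X_0\in A\}\le e_{km}(x).$$

Thus, almost surely, replacing $O_i$ by $T_NO_i$ changes the numerator of (5.1) for only finitely many $(k,m)$.

Finally, the martingale differences

$$\Delta_i=\mathbf 1_A(X_i)T_NO_i-p\,\Pi_m(T_NF)(x,S_i)$$

have second moments at most $pNe_{km}(x)$. Doob's inequality gives

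$$N^{-2}E\max_{n\le2^k}\Big(\sum_{i\le n}\Delta_i\Big)^2\le4e_{km}(x),$$

which is summable over $\mathcal I$. Since $np\ge N/2$ when $k(n)=k$, both assertions follow. □

*Proof of Lemma 4:* Define

$$D_L=\sup_{m\ge L}\big\{|\Pi_mF-F|+\Pi_mH_L\big\}.$$

This sequence decreases in $L$. By Lemma 1 and Fubini's theorem, for almost every $(x,s)$ its limit is at most $H_{L_0}(x,s)$ for every $L_0$, and hence is zero. Also $D_L\le3F^*$ almost everywhere. Dominated convergence gives $ED_L(x,S_0)\to0$ for almost every $x$.

By (6.1) and Lemma 1, $N\to\infty$ along $\mathcal J$. When $m\ge L$ and $N\ge L$,

$$\Big|\Gamma_{n,m}(x)-\frac1n\sum_{i\le n}F(x,S_i)\Big|\le\frac1n\sum_{i\le n}D_L(x,S_i).$$

By the ergodic theorem, the average on the left tends to $\mu(x)$ and the one on the right to $ED_L(x,S_0)$. Let $L\to\infty$. □

*Proof of Lemma 5:* For a point $(b,s)$, let $C_j(b,s)$ be the set of $(b',s')$ with $b'_{\le j}=b_{\le j}$ and $s'_{>j}=s_{>j}$. It has $2^r$ elements, and $Q_j\psi(b,s)$ is the mean of $\psi$ over it. The subsets on which also $s_j'\ne s_j$ are disjoint for different $j$. Hence $C(b,s)=\bigcup_{j=1}^rC_j(b,s)$ has at least $r2^{r-1}$ of the $4^r$ points.

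Draw $d=\lceil2g2^r/r\rceil\le3g2^r/r$ independent uniform points. They all miss a given $C(b,s)$ with probability at most $\exp(-dr2^{-r-1})\le e^{-g}$. Some set $D$ of at most $d$ points therefore meets $C(b,s)$ for a fraction at least $1-e^{-g}$ of all $(b,s)$. Put $\psi=2^r\mathbf 1_D$. Then $E\psi\le d2^{-r}\le3g/r$, and $\max_jQ_j\psi(b,s)\ge1$ whenever $D$ meets $C(b,s)$. □
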